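# Memory-limited learning from random text: exactly when U-shapes are necessary

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data; U-shaped learning; Bounded memory; Mind changes; Overregularization

## Abstract

A learner is *U-shaped* if it gives up a correct conjecture and later returns to it, as children do with irregular past tenses. Case and Kötzing proved that a bound on the number of memory states can make this unavoidable. Their witness is a self-referential class, and the U-shape occurs on an adversarial text. We show that this necessity disappears when the data are drawn at random.

We then give the learner a counter and determine exactly which classes need U-shapes on random data. With U-shapes, two memory states suffice for every class identifiable in the limit. Without them, the least number of states is $\lfloor m/2\rfloor+1$ or $\lfloor m/2\rfloor+2$, where $m$ is the mind change complexity of the class. If the memory bound need only hold infinitely often, the answer is exactly $\lfloor m/2\rfloor+1$. Here learners are arbitrary functions, and all our constructions preserve computability.

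Thus bounded memory forces U-shapes precisely for the classes that have no constant mind change bound. These include the finite languages, the pattern languages, and the past tense task of learning a rule with finitely many exceptions.

For the past tense task we prove more. Suppose a bounded-memory learner needs at most a constant multiple of the time it takes to hear the exceptions. Then, on suitable distributions, it overregularizes arbitrarily many verbs with probability arbitrarily close to one. Neither the memory bound nor the time bound can be dropped.

## 1. Introduction

Section 1.1 recalls the problem and what is known about it. Section 1.2 describes our techniques and their origins. Section 1.3 states the results, of which Theorems 3.5 and 4.4 are the main ones.

### 1.1. U-shaped learning

A child may say *broke*, later *breaked*, and finally *broke* again [24]. Such *overregularization* is the standard example of U-shaped development. It can be reproduced in particular learning systems; see [26] for a recent study. Inductive inference asks whether there are tasks on which *every* successful learner has to behave in this way. A survey is given in [8].

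In Gold's model [18] of identification in the limit from text, U-shapes can always be avoided [5]. The same holds for iterative learners [13] and for learners with finitely many memory changes [12,22]. They cannot always be avoided in behaviorally correct or vacillatory learning [5,10].

Carlucci, Case, Jain and Stephan [9] introduced *bounded memory states* learning, in which the learner knows only the current datum and one of a fixed number of states. They showed that two-state learners need no U-shapes. Case and Kötzing [12, Theorem 3.3] then found a class that is learnable with three states, but is not learnable without U-shapes with any finite number of states. That theorem is our starting point and the closest earlier result.

Three questions remain before it can explain the behavior of children.

1. The proof uses a specially constructed class. Which classes need U-shapes, and is the past tense task among them?
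2. The proof uses an adversarial text. Do U-shapes remain necessary on random data?
3. Can U-shaped behavior be forced with high probability?

We answer these questions for learners that have bounded memory and a counter. The counter gives the number of data read so far, as in [13]. It models age and carries no information about the target.

Learning from random examples goes back to [4,25], and long-term memory bounds were studied in [16,19]. Recent work considers language generation and identification with limited memory [15,20]. We know of no earlier characterization of the classes for which a memory bound forces U-shapes.

### 1.2. Presented techniques

Our lower bounds use no self-reference. Their main tool is the *Recovery Lemma* (Lemma 2.5). It says that every language learned with bounded memory has one finite subset that can lead the learner to a correct conjecture, however late and after whatever history.

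We arrange these finite sets into *ladders* of languages and splice two runs that reach the same state. Splicing by the pigeonhole principle also appears in [12]. Ladders are related to the accumulation order that Luo and Schulte [23] use to characterize mind change complexity. For the high-probability result we combine splicing with a change of measure, repeated at many frequency scales.

Our upper bounds use a fixed schedule of tests on longer and longer blocks of data. The idea is due to Cover [14] and Koplowitz [21], who used it to decide among finitely many statistical hypotheses; see [6]. We also use the *poisoning* of conjectures from [11,13] and a normal form from [11,17,27].

### 1.3. Memory-limited learning results

Without a counter, U-shapes are unnecessary for finite-state learning from random text (Theorem 3.1). So the separation in [12] depends on the adversarial presentation.

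With a counter, two states suffice for all of Gold-style learning (Theorem 3.2). Our first main result, Theorem 3.5, determines for every learnable class the memory needed to avoid U-shapes. It is finite exactly when the class has a constant mind change bound. With less memory, there is a single target on which the number of U-shapes is unbounded. This holds even for probabilistic, noncomputable learners whose memory is limited only at a very sparse sequence of times.

For the past tense task, the forced U-shapes are overregularizations (Theorem 4.2). A very slow learner can make them rare. Our second main result, Theorem 4.4, shows that a fast learner cannot. Of the three properties *bounded memory*, *promptness* and *rare overregularization*, any two can be achieved together, but not all three (Theorem 4.5).

## 2. Mathematical preliminaries

Our notation mostly follows [12]. A *language* is a computably enumerable (ce) subset of $\mathbb N$, and $W_e$ is the language with index $e$. The symbol $\#$ is a pause, and $A_\#=A\cup\{\#\}$.

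The *content* of a sequence is the set of numbers occurring in it. A sequence is *over* $A$ if its content is a subset of $A$; pauses are always allowed. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[t]$ is its initial segment of length $t$.

We identify finite sequences with code numbers, chosen so that every number occurring in $\sigma$ is at most $\sigma$. Intervals are intervals of integers.

### 2.1. Learning from text and from random text

A *Gold learner* is a function $H$ from finite sequences to $\mathbb N$. It *learns* a class $\mathcal L$ if, on every text $T$ for every $L\in\mathcal L$, the sequence $H(T[t])$ converges to an index for $L$. Such a class is *learnable*. The classes learnable by a computable $H$ form **TxtEx**.

A *mind change* is a $t$ with $H(T[t])\ne H(T[t+1])$. Let $m(\mathcal L)$ be the least $m$ such that some Gold learner learns $\mathcal L$ with at most $m$ mind changes on every text for a member of $\mathcal L$. If there is no such $m$, let $m(\mathcal L)=\infty$. Note that the first conjecture is made before any data are seen.

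We use the locking sequence lemma [7]. If $H$ learns $L$, then there is a $\sigma$ over $L$ such that $H(\sigma\tau)=H(\sigma)$ for all $\tau$ over $L$. For every such $\sigma$, the number $H(\sigma)$ is an index for $L$. Consequently, each member $L$ of a learnable class has a *tell-tale* [2]: a finite $D\subseteq L$ such that no member $L'$ satisfies $D\subseteq L'\subsetneq L$.

A *random text* for $L$ is a sequence of independent draws from a distribution with support exactly $L_\#$. More generally, a *stationary text* for $L$ is a stationary process that is almost surely a text for $L$.

**Definition 2.1.** A *counter learner* consists of

- nonempty countable state sets $Q_0,Q_1,\dots$;
- an initial state in $Q_0$ and an initial output in $\mathbb N\cup\{?\}$; and
- a function $h$ that maps a time $t$, a state $q\in Q_t$ and a datum $x$ to an output in $\mathbb N\cup\{?\}$ and a state in $Q_{t+1}$.

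In a *probabilistic* learner, the output and new state are drawn afresh from a distribution depending on $(t,q,x)$. The *conjecture* at time $t$ is the latest output other than $?$. The learner has no access to it.

The learner *has $s$ states* if $|Q_t|\le s$ for all $t$. It *has bottleneck $s$* if $|Q_t|\le s$ for infinitely many $t$. These $t$ are its *bottleneck times*.

A learner with bottleneck $s$ may have unlimited short-term memory, provided that from time to time it reduces this memory to one of $s$ values. The bounded memory states learners of [9,12] are the deterministic, partial computable learners with finitely many states that ignore $t$.

A counter learner *learns $\mathcal L$ from random text* if, on every random text for every $L\in\mathcal L$, its conjectures almost surely converge to an index for $L$. Learning from stationary text is defined in the same way.

A *U-shape* is a passage from a correct conjecture to an incorrect one. The learner is *non-U-shaped* if almost surely no U-shape occurs on these texts. It is *strongly non-U-shaped* if almost surely it never replaces a correct conjecture by a different index.

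A *run* is a finite sequence of consecutive steps, each consisting of a datum and a response that the learner gives with positive probability. Runs start in the initial state at time $0$ unless we say otherwise. Every run over $L$ has positive probability on every random text for $L$.

All lower bounds below hold for probabilistic, noncomputable learners. All learners that we construct are deterministic, and they are computable whenever the given learner is.

We need two known tools, which we prove for completeness.

**Lemma 2.2** (Poisoning; cf. [11,13]). *Let $\mathcal L$ be learnable, $f:\mathbb N\to\mathbb N$ and $P\subseteq\mathbb N$. There is a function $p$ with $W_{p(a)}=W_{f(a)}$ for $a\notin P$ and $W_{p(a)}\notin\mathcal L$ for $a\in P$. If $f$ is computable and $P$ is ce, then $p$ can be chosen computable.*

**Proof.** Either $\mathbb N\notin\mathcal L$, or $\mathbb N$ has a tell-tale, in which case $\mathbb N\setminus\{z\}\notin\mathcal L$ for all large $z$. In both cases we can compute from any finite set a decidable superset outside $\mathcal L$. This gives the first assertion. For the second, let $p(a)$ enumerate $W_{f(a)}$ until $a$ appears in $P$, and then enumerate such a superset of the elements listed so far. □

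We call the members of $P$ *poisoned*.

**Lemma 2.3** (cf. [11,17,27]). *Let $\mathcal L$ be learnable. There is a function $g$, mapping a finite set and a number into $\mathbb N\cup\{?\}$, such that the following hold for each $L\in\mathcal L$.*

*(i) There are a finite $F\subseteq L$, a number $j_0$ and an index $e$ for $L$ such that $g(D,j)=e$ whenever $F\subseteq D\subseteq L$ and $j\ge j_0$.*

*(ii) If $D\subseteq D'\subseteq L$, $j\le j'$ and $g(D,j)$ is an index for $L$, then $g(D',j')=g(D,j)$.*

*If $\mathcal L\in\mathbf{TxtEx}$, then $g$ can be chosen computable.*

**Proof.** Let $H$ learn $\mathcal L$. Call $\sigma$ *$(D,j)$-stable* if $\sigma\le j$, $\sigma$ is over $D$, and $H(\sigma\tau)=H(\sigma)$ for all $\tau\le j$ over $D$.

Apply Lemma 2.2 to $f(\sigma,B)=H(\sigma)$, where $B$ ranges over finite sets. Poison $(\sigma,B)$ if $W_{H(\sigma)}\cap[0,\sigma]\not\subseteq B$, or if $H(\sigma\tau)\neq H(\sigma)$ for some $\tau$ over $W_{H(\sigma)}$. Put $g(D,j)=p(\sigma,D\cap[0,\sigma])$ for the least $(D,j)$-stable $\sigma$, and $g(D,j)={?}$ if there is none.

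For (i), let $\sigma$ be the least locking sequence for $L$. For each smaller $\sigma'$ over $L$, choose a $\tau$ over $L$ with $H(\sigma'\tau)\ne H(\sigma')$. Let $F$ consist of $L\cap[0,\sigma]$ and the contents of these $\tau$. Let $j_0$ bound $\sigma$ and these $\tau$. The resulting value is $p(\sigma,L\cap[0,\sigma])$, and this pair is not poisoned.

For (ii), let $g(D,j)=p(\sigma,B)$ be an index for $L$. The pair is not poisoned, so $W_{H(\sigma)}=L$, $B=L\cap[0,\sigma]$, and $\sigma$ is a locking sequence for $L$. Hence $\sigma$ is $(D',j')$-stable and $D'\cap[0,\sigma]=B$. Any smaller sequence over $D'$ is already over $D$. It was refuted at $(D,j)$ and remains refuted. □

### 2.2. A schedule of tests

Fix a rational $\varepsilon>0$. A *test* is a tuple $(j,D,S,\ell)$ with $D\subseteq S\subseteq[0,j]$ and $\ell\le j$. We call $\ell$ its *tag*. List all tests in order of nondecreasing $j$, and assign them consecutive blocks of time. Each block has a positive part followed by a negative part.

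There are two schemes for the positive part.

- In the *strict* scheme it has $|D|$ positions. It succeeds if the data there list $D$ in increasing order.
- In the *patient* scheme it has a window of $j+1$ positions for each $a\in D$. It succeeds if each $a$ occurs in its own window.

Suppose the negative part of test number $n\geq 0$ starts at time $t$. Its length is
$$w=\lceil 2^{n+1}(j+1)(t+1)/\varepsilon\rceil,$$
and it succeeds if no element of $[0,j]\setminus S$ occurs in it.

The test *passes* if both parts succeed. This is a property of the text alone. The *sample* of the test is $X=\mathrm{content}(T[t])\cap[0,j]$. On a text for $L$ the samples increase to $L$, and a passing test has $D\subseteq X$. A test is *misleading* if it passes although $X\not\subseteq S$.

**Lemma 2.4** (Test Lemma). *Use the strict scheme on a random text for $L$, or the patient scheme on a stationary text for $L$.*

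*(i) Almost surely only finitely many tests are misleading. With probability at least $1-\varepsilon$, none is.*

*(ii) Almost surely, for every finite $D\subseteq L$ and every $\ell$, the test $(j,D,L\cap[0,j],\ell)$ passes for infinitely many $j$.*

**Proof.** (i) If test $n$ is misleading, then some $x\le j$ occurs before time $t$ but not in $[t,t+w)$. Fix $x$. Let $A_i$ be the event that $x$ occurs at position $i$ and at none of the next $w$ positions. All the $A_i$ have the same probability, and $A_0,\dots,A_w$ are disjoint. So this probability is at most $1/(w+1)$.

The last occurrence of $x$ before $t$ witnesses some $A_i$ with $i<t$. Hence the test is misleading with probability at most $(j+1)t/(w+1)\le\varepsilon2^{-n-1}$. Sum over $n$ and apply the Borel–Cantelli lemma.

(ii) It suffices to treat one pair $(D,\ell)$. The negative parts of these tests succeed almost surely. In the strict scheme the positive parts succeed independently, each with the same positive probability. In the patient scheme their success probability tends to $1$, by stationarity and because each $a\in D$ almost surely occurs. In either case infinitely many succeed almost surely. □

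Suppose a test is to be carried out only from one designated *resting state*. In the strict scheme this takes one additional state, meaning "no failure so far". On failure the learner returns to the designated state, which the counter identifies, and waits for the block to end. The patient scheme takes two additional states, to record also whether the awaited element has occurred in the current window. All tests share the additional states, and these states are not needed at block boundaries.

### 2.3. Recovery from a finite set

**Lemma 2.5** (Recovery Lemma). *Suppose a learner with finite bottleneck learns $L$ from random text. Then there is a finite $F\subseteq L$ such that every run over $L$ has a continuation over $F$, possibly empty, after which the conjecture is an index for $L$.*

**Proof.** Let the bottleneck be $s$. For $q\in Q_t$, let $d(t,q)$ be the least $n$ such that some run over $L\cap[0,n)$, started in state $q$ at time $t$, outputs an index for $L$. Let $d(t,q)=\infty$ if there is no such $n$. The definition gives the following.

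> $(*)$ If $d(t,q)>n$, then a step from $(t,q)$ on a datum in $(L\cap[0,n))_\#$ does not output an index for $L$, and it leads to a state $q'$ with $d(t+1,q')>n$.

Call $n\in\mathbb N$ *persistent* if, for all large $t$, some $q\in Q_t$ has $d(t,q)=n$. Distinct values need distinct states, so at most $s$ numbers are persistent. Let $b\in\mathbb N$ bound them, and put $F=L\cap[0,b)$.

Suppose that a run $\rho$ over $L$ has no continuation as required. Let it end in state $q$ at time $t_0$. Then its final conjecture is not correct, and $d(t_0,q)>b$. Since no number above $b$ is persistent, there are $t_0<t_1<t_2<\cdots$ such that no state at time $t_{i+1}$ has value $b+i+1$.

Consider the event that the learner first performs $\rho$ and that, for every $i$, all numbers read during $[t_i,t_{i+1})$ are below $b+i$. We claim that on this event the value of $d$ at time $t_i$ exceeds $b+i$. This holds for $i=0$. If it holds for $i$, then by $(*)$ the value still exceeds $b+i$ at time $t_{i+1}$. It cannot equal $b+i+1$ at that time, so it is larger. By $(*)$, no index for $L$ is output after $\rho$, and the learner fails.

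Now let $\mu(x)=2^{-x-3}/t_{x+1}$ for $x\in L$, and put the remaining mass on $\#$. Under $\mu$, a number at least $b+i$ is read during $[t_i,t_{i+1})$ with probability at most
$$t_{i+1}\sum_{x\ge b+i}\frac{2^{-x-3}}{t_{x+1}}\le 2^{-i-2}.$$
So the event above has at least half the probability of $\rho$, which is positive. This is a contradiction. □

## 3. Bounded memory states learning from random text

The main result of this section is Theorem 3.5. We first show that the U-shapes of [12, Theorem 3.3] vanish on random text, and that a counter gives two states full learning power.

**Theorem 3.1.** *Suppose a deterministic, possibly partial, $n$-state learner without counter learns $\mathcal L$ from random text. Then $m(\mathcal L)\le 2n^2$. Moreover, a strongly non-U-shaped learner with $2^{2n^2+1}$ states and no counter learns $\mathcal L$ from random text.*

The hypothesis holds in particular if the learner succeeds on all texts.

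**Proof.** Let $h$ be the learner, with initial state $0$ and initial output $e_0$. An *edge* is a pair of states $(q,q')$, marked either *speaking* or *silent*. A datum $x$ *realizes* this edge if $h$ moves from $q$ to $q'$ on $x$, and its output differs from $?$ exactly when the mark is *speaking*.

We view a set $G$ of edges as a graph whose vertices are $0$ and the endpoints of its edges. For $L\in\mathcal L$, let $G_L$ consist of the edges realized by elements of $L_\#$ at states reachable over $L$. Note that $h$ is defined on all these arguments.

For each $G$, fix a walk from $0$ that enters a terminal strongly connected component and then traverses all edges of that component. Let $\kappa(G)$ be the last speaking edge of the walk. If there is none, put $e(G,x)=e_0$. Otherwise let $e(G,x)$ be the output of $h$ along $\kappa(G)$ if $x$ realizes this edge, and $?$ if it does not.

**Claim 1.** Some $x\in L_\#$ has $e(G_L,x)\neq{?}$, and each such value is an index for $L$.

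*Proof of Claim 1.* If $\kappa(G_L)$ does not exist, then with positive probability $h$ follows the walk and never speaks. So $e_0$ is correct.

Otherwise, let $x\in L_\#$ realize $\kappa(G_L)$. If this edge lies in the terminal component, then with positive probability $h$ enters that component and traverses the edge on $x$ infinitely often. If it does not, the component is silent. Then with positive probability $h$ follows the walk, reads $x$ at its last speaking edge, and never speaks again. In both cases $e(G_L,x)$ must be correct. □ (Claim 1)

The new learner stores a graph $G$, initially without edges, and a flag. If the current datum $x$ realizes new edges at vertices of $G$, it adds them and clears the flag. Otherwise, if the flag is clear and $e(G,x)\ne{?}$, it outputs $e(G,x)$ and sets the flag.

If every element of $L_\#$ occurs infinitely often, then $G$ grows to $G_L$. After that there is exactly one more output, and it is correct. There are at most $2n^2$ outputs in all. A Gold learner can simulate this process on $T[1]\,\#\,T[2]\,\#\cdots$. Hence $\mathcal L$ is learnable and $m(\mathcal L)\le2n^2$.

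Finally, apply Lemma 2.2 to $f(G,e)=e$. Poison $(G,e)$ if some element of $(W_e)_\#$ realizes a new edge at a vertex of $G$, and output $p(G,e)$ in place of $e$. The last output remains correct. After any correct output, $G$ cannot grow, so nothing further is output. □

From now on all memory-limited learners have a counter.

**Theorem 3.2.** *Let $\mathcal L$ be learnable and $\varepsilon>0$. Then $\mathcal L$ is learned from random text with two states, and from stationary text with three states. On each such text, with probability at least $1-\varepsilon$, the learner never changes a correct conjecture.*

**Proof.** We may assume that $\varepsilon$ is rational. Take $g$ from Lemma 2.3. The learner has one resting state and carries out every test. When $(j,D,S,\ell)$ passes and $g(Y,j)$ has the same value for all $Y$ with $D\subseteq Y\subseteq S$, it outputs that value. All other outputs are $?$.

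If the test is not misleading, its sample $X$ lies between $D$ and $S$, so the value is $g(X,j)$. Let $L$ be the target, and take $F$ and $e$ from Lemma 2.3(i). The samples increase to $L$. By Lemma 2.4(i), almost surely all but finitely many outputs are therefore $e$ or $?$. By Lemma 2.4(ii), applied with $D=F$, the index $e$ is output infinitely often.

If no test is misleading, then all outputs other than $?$ are values of $g$ on nondecreasing arguments. Lemma 2.3(ii) gives the last assertion. □

We next show that the probability $\varepsilon$ cannot in general be reduced to zero.

**Definition 3.3.** Fix a learner with bottleneck $s$ that learns a learnable class $\mathcal L$ from random text. For each $L\in\mathcal L$, fix a finite $F_L\subseteq L$ that satisfies the Recovery Lemma and includes a tell-tale of $L$. A *ladder* is a sequence $L_1,\dots,L_k$ of distinct members of $\mathcal L$ such that $F_{L_i}\subseteq L_j$ whenever $i<j$.

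Also fix one infinite run on pauses only, the *pause run*. A member $L$ of $\mathcal L$ is the *default* if the conjecture on the pause run is an index for $L$ at all but finitely many bottleneck times. There is at most one default.

Given a ladder, a run has $u$ *regressions from $L_j$* if there are times $a_1<b_1<\dots<a_u<b_u$ such that the learner conjectures $L_j$ at each $a_r$ and one of $L_1,\dots,L_{j-1}$ at each $b_r$. On a text for $L_j$, such a run contains at least $u$ U-shapes.

**Lemma 3.4.** *Let $L_1,\dots,L_{2s}$ be a ladder such that $L_1$ is not the default. Then, for some $j\geq 2$, there are runs over $L_j$ with arbitrarily many regressions from $L_j$.*

**Proof.** Suppose not. Put $A_j=F_{L_1}\cup\dots\cup F_{L_j}$, so that $A_j\subseteq L_k$ for all $k\ge j$.

For each $j\in\{2,4,\dots,2s\}$, choose a run $\rho_j$ over $A_j$ with the greatest possible number of regressions from $L_j$. By the Recovery Lemma we may assume that it ends with a conjecture for $L_j$.

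Choose a bottleneck time $t$, beyond the lengths of these runs, at which the pause run does not conjecture $L_1$. Let $\rho_0$ be the pause run up to time $t$, and extend the other $\rho_j$ by pauses to length $t$. Two of these $s+1$ runs end in the same state, say $\rho_i$ and $\rho_j$ with $i<j$.

If $i=0$, let $k=1$. Otherwise choose $k\in\{i,i+1\}$ such that $\rho_i$ does not end with a conjecture for $L_k$. In both cases $k<j$, the run $\rho_i$ is over $L_k$, and it does not end with a conjecture for $L_k$. By the Recovery Lemma, some continuation of $\rho_i$ over $F_{L_k}$ therefore *outputs* an index for $L_k$.

The same steps can follow $\rho_j$, since the two runs end in the same state at the same time. This gives a run over $A_j$ with more regressions than the maximum, a contradiction. □

Let $\mathrm{bot}(\mathcal L)$ be the least bottleneck, and $\mathrm{st}(\mathcal L)$ the least number of states, of a non-U-shaped learner that learns $\mathcal L$ from random text. Each is $\infty$ if no finite value suffices.

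**Theorem 3.5.** *For every learnable class $\mathcal L$,*
$$\mathrm{bot}(\mathcal L)=\left\lfloor \frac{m(\mathcal L)}2\right\rfloor+1
\qquad\text{and}\qquad
\mathrm{bot}(\mathcal L)\le\mathrm{st}(\mathcal L)\le\mathrm{bot}(\mathcal L)+1.$$

*Moreover, suppose a learner with finite bottleneck $s<\mathrm{bot}(\mathcal L)$ learns $\mathcal L$ from random text. Then there is an $L\in\mathcal L$ such that, on every random text for $L$ and for every $u$, at least $u$ U-shapes occur with positive probability.*

**Proof.** Clearly $\mathrm{bot}(\mathcal L)\le\mathrm{st}(\mathcal L)$. Everything else follows from two claims.

**Claim 1.** Suppose a learner with bottleneck $s$ learns $\mathcal L$ from random text and that, for each $L\in\mathcal L$, the number of U-shapes in runs over $L$ is bounded. Then $m(\mathcal L)\le2s-1$.

*Proof of Claim 1.* By Lemma 3.4, a ladder that does not start with the default has length at most $2s-1$. A ladder that starts with the default thus has length at most $2s$, as we see by deleting its first member.

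We define a Gold learner in the manner of [2]. It uses least indices and starts by conjecturing the default, or the empty language if there is no default. It holds at most one *candidate*, initially none. After each datum it discards its candidate if the data seen are not contained in it. If it then has no candidate, it looks for an $L'\in\mathcal L$ with
$$F_{L'}\subseteq\mathrm{content}(T[t])\subseteq L'.$$
If there is one, it adopts one such $L'$ as its candidate and conjectures it. In all other cases it repeats its conjecture.

The adopted candidates form a ladder. Adopting the default as first candidate is not a mind change. So there are at most $2s-1$ mind changes.

On a text for $L\in\mathcal L$, the learner always has a candidate once $F_L$ has appeared. Its last candidate $L'$ is thus never discarded, which gives $F_{L'}\subseteq L\subseteq L'$. Since $F_{L'}$ includes a tell-tale, $L'=L$. □ (Claim 1)

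**Claim 2.** Suppose a Gold learner $H$ learns $\mathcal L$ with at most $m$ mind changes. Then a non-U-shaped learner with bottleneck $\lfloor m/2\rfloor+1$ and $\lfloor m/2\rfloor+2$ states learns $\mathcal L$ from random text.

*Proof of Claim 2.* Let $\mathrm{mc}(\sigma)$ be the number of mind changes of $H$ along $\sigma$. Apply Lemma 2.2 to $f=H$, poisoning $\sigma$ if some $\tau$ over $W_{H(\sigma)}$ has $\mathrm{mc}(\tau)>\mathrm{mc}(\sigma)$.

Call a test $(j,D,S,\ell)$ *valid* if $1\le\ell\le m$, some $\sigma\le j$ over $S$ has $\mathrm{mc}(\sigma)=\ell$, and the least such $\sigma$ is over $D$. Its *value* is then $p(\sigma)$.

The learner has resting states $0,\dots,\lfloor m/2\rfloor$ and one additional state for the strict scheme. It starts in state $0$, and its initial output is the value of $p$ on the empty sequence. In resting state $i$ it carries out just the valid tests with tag $2i+1$ or $2i+2$. If such a test, with tag $\ell$, passes, the learner outputs its value and moves to resting state $\lfloor\ell/2\rfloor$. All other outputs are $?$. Only resting states are needed at block boundaries, so the memory bounds are as claimed.

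Fix $L\in\mathcal L$, and let $k\le m$ be the maximum of $\mathrm{mc}$ on sequences over $L$. For $\sigma$ over $L$ we have
$$p(\sigma)\text{ is an index for }L\iff \mathrm{mc}(\sigma)=k. \tag{1}$$
Indeed, if $\mathrm{mc}(\sigma)=k$, then $\sigma$ is a locking sequence for $L$ and is not poisoned. Conversely, if $p(\sigma)$ is correct, then $\sigma$ is not poisoned and $W_{H(\sigma)}=L$, so $\mathrm{mc}(\sigma)=k$.

A valid test that passes has $D\subseteq L$, so its tag is at most $k$. By (1), a correct output leaves the learner in resting state $\lfloor k/2\rfloor$. There it carries out only tests with tag at least $k$. All later conjectures are therefore correct, and there is no U-shape.

It remains to prove convergence. For $1\le\ell\le k$, let $\sigma_\ell$ be the least sequence over $L$ with $\mathrm{mc}(\sigma_\ell)=\ell$. It exists because $\mathrm{mc}$ grows by at most one per datum. The test $(j,\mathrm{content}(\sigma_\ell),L\cap[0,j],\ell)$ is valid for all large $j$, and by Lemma 2.4(ii) it almost surely passes for infinitely many $j$. So the learner reaches resting state $\lfloor k/2\rfloor$.

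If $k$ is even, the learner arrives there with a correct conjecture and outputs nothing further. If $k$ is odd, it outputs the values of infinitely many tests with tag $k$. By Lemma 2.4(i), almost surely all but finitely many of these have $j\ge\sigma_k$ and $\mathrm{content}(\sigma_k)\subseteq S$. The sequence $\sigma$ of such a test is over $L$ and satisfies $\sigma\le\sigma_k$, so it equals $\sigma_k$. The learner converges to $p(\sigma_k)$. □ (Claim 2) □

With the patient scheme, the learner of Claim 2 works on all stationary texts. This costs one more state and leaves the bottleneck unchanged.

**Corollary 3.6.** *Every learnable class is learned from random text with two states. It can be so learned with finitely many states and no U-shapes if and only if it has a constant mind change bound.*

*In particular, each of the following classes has a computable two-state learner, while every learner for it with finite bottleneck makes unboundedly many U-shapes on some member: the finite languages, the pattern languages, and the zero-reversible regular languages.*

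**Proof.** The first part combines Theorems 3.2 and 3.5. The three classes are in **TxtEx** [18,1,3]. Each contains arbitrarily long finite chains under inclusion. Take, respectively, the intervals $[0,n]$, the languages of the patterns $x_1\cdots x_n$, and the languages $(a^{2^n})^*$. Presenting the members of a chain in increasing order, each until it is conjectured, forces one mind change per link. So $m=\infty$. □

Two remarks mark the limits of these results.

**Remark 3.7.** One state does not suffice in Theorem 3.2, and $\mathrm{st}$ can exceed $\mathrm{bot}$.

**Proof.** The class of two-element subsets of $\{0,1,2\}$ has $m=1$, so $\mathrm{bot}=1$. Suppose a one-state learner learns it. Each $x\in\{0,1,2,\#\}$ occurs for at least two targets, and any index is wrong for one of them. Outputs at different times are independent. By the second Borel–Cantelli lemma, the probabilities that the learner outputs an index on $x$ at time $t$ thus have a finite sum over $t$. After a long enough run on pauses, the learner therefore stays silent with positive probability. Its conjecture is then wrong for some target. □

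**Remark 3.8.** Let $s(t)\ge1$ be computable, nondecreasing and unbounded. Then every learnable class is learned from random text strongly non-U-shapedly with $|Q_t|\le s(t)$.

**Proof.** Put $j(t)=\lfloor\log_2s(t)\rfloor$. The state at time $t$ is a set $D\subseteq[0,j(t))$. A datum is added to $D$ whenever it is small enough, and the output is $g(D,j(t))$. Almost surely $D$ increases to the target, so Lemma 2.3 applies. □

## 4. Overregularization

The main result of this section is Theorem 4.4. We regard numbers $v$ as verbs, with regular form $\langle v,0\rangle$ and irregular form $\langle v,1\rangle$.

**Definition 4.1.** For a finite set $E$ of *exceptions*, let
$$P_E=\{\langle v,1\rangle: v\in E\}\cup\{\langle v,0\rangle:v\notin E\}.$$
The *past tense task* is the class $\mathcal P$ of all $P_E$. Relative to the target $P_E$, a learner *overregularizes* $v$ if it conjectures some $P_{E'}$ with $v\in E'\subseteq E$, and later conjectures some $P_{E''}$ with $E''\subseteq E'\setminus\{v\}$.

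The first of these grammars is right about $v$ and about all regular verbs. The second wrongly applies the rule to $v$ and improves on nothing. As in the observations on children, the first grammar need not be right about every verb.

The class $\mathcal P$ is learnable: conjecture $P_E$ for the set $E$ of exceptions heard so far.

**Theorem 4.2.** *Suppose a learner with bottleneck $s$ learns $\mathcal P$ from random text. There are a set $E$ with $|E|\le 2s$ and a verb $v\in E$ with the following property. On every random text for $P_E$ and for every $u$, with positive probability the learner passes $u$ times from a wholly correct grammar to one that overregularizes $v$.*

**Proof.** Choose $E_1$ with $|E_1|\le1$ such that $P_{E_1}$ is not the default. Given $E_i$, choose a verb $v_{i+1}\notin E_i$ with no form in $F_{P_{E_1}}\cup\dots\cup F_{P_{E_i}}$. Put $E_{i+1}=E_i\cup\{v_{i+1}\}$. Then $P_{E_1},\dots,P_{E_{2s}}$ is a ladder. Take $j$ from Lemma 3.4, and let $E=E_j$ and $v=v_j$. □

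This probability can be small if the learner is slow. We now exclude slow learners. For a distribution $\mu$ on $(P_E)_\#$, put
$$\mathrm{wait}(\mu)=1+\sum_{v\in E}\frac1{\mu(\langle v,1\rangle)}.$$
This is an upper bound on the expected time until every exception has been heard.

**Definition 4.3.** A learner for $\mathcal P$ is *prompt* if for every $\delta>0$ there is a $K$ with the following property. For all $E$, all $\mu$ with support $(P_E)_\#$ and all $t\ge K\,\mathrm{wait}(\mu)$, the conjecture at time $t$ is correct with probability at least $1-\delta$.

By Markov's inequality, every learner with expected convergence time $O(\mathrm{wait}(\mu))$ is prompt.

**Theorem 4.4.** *Let a prompt learner for $\mathcal P$ have finite bottleneck. For every $u\geq 1$ and every $\varepsilon\in(0,1)$, there are a target $P_E$ and a random text for it on which the learner overregularizes at least $u$ different verbs with probability greater than $1-\varepsilon$.*

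**Proof.** Let the bottleneck be $s$. Put $\delta=\varepsilon/(8s)$, and let the integer $K\ge1$ witness promptness for $\delta$. Define
$$k=2s,\qquad A=2Kk,\qquad B=4K,\qquad c=2\delta\exp(-2kAB).$$

A *finite distribution for $E$* is a finitely supported distribution on $(P_E)_\#$ that gives positive mass to every irregular form in $P_E$. Mixing in a small multiple of a distribution with support $(P_E)_\#$ changes $\mathrm{wait}$ by arbitrarily little. The same is true of the probability of any event determined by a fixed number of steps.

This has two consequences. First, the promptness bound holds for finite distributions whenever $t>K\,\mathrm{wait}(\mu)$. Second, it suffices to find a finite distribution, and a time by which $u$ verbs have been overregularized with probability greater than $1-\varepsilon$.

Let $Z^E_t$ be the smaller of $u$ and the number of verbs overregularized by time $t$, relative to $P_E$. Suppose, for a contradiction, that
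$$\Pr\nolimits_\mu(Z^E_t<u)\ge\varepsilon\quad\text{for all }E\text{, all finite distributions }\mu\text{ for }E\text{, and all }t. \tag{2}$$
Fix any such triple $(E,\mu,t_0)$. We construct another triple for which the expectation of $Z$ is larger by at least $c/2$. Since $c$ does not depend on the triple and $Z\le u$, repeating the construction gives a contradiction.

Choose distinct verbs $v_1,\dots,v_k$ with no form in the support of $\mu$. Put $a_i=\langle v_i,1\rangle$ and $E_i=E\cup\{v_1,\dots,v_i\}$. Choose a bottleneck time $R>t_0$ so large that, with $r=A/R$,
$$R>4K\,\mathrm{wait}(\mu),\qquad kr\le\tfrac12,\qquad krt_0\le\min\left(\frac\varepsilon4,\frac c{2u}\right). \tag{3}$$
Write $\mathbf 1_a$ for the point mass at $a$. For $0\le i\le k$, let
$$\mu_i=(1-ir)\mu+r(\mathbf 1_{a_1}+\dots+\mathbf 1_{a_i}).$$
This is a finite distribution for $E_i$, and by (3),
$$\mathrm{wait}(\mu_i)\le2\,\mathrm{wait}(\mu)+k/r<R/K. \tag{4}$$
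The laws of the first $t_0$ steps under $\mu$ and under $\mu_i$ differ by at most $krt_0$ in total variation.

Let $N$ be the event $Z^E_{t_0}<u$. By (2) and (3), $\Pr_{\mu_i}(N)\ge3\varepsilon/4$. By (4) and promptness, with $\mu_i$-probability at least $3\varepsilon/4-\delta\ge\varepsilon/2$, both $N$ holds and the conjecture at time $R$ is $P_{E_i}$. So there is a state $q_i\in Q_R$ such that the event
$$C_i:\quad N\text{ holds, and at time }R\text{ the learner is in state }q_i\text{ and conjectures }P_{E_i}$$
satisfies
$$\Pr\nolimits_{\mu_i}(C_i)\ge\frac{\varepsilon}{2s}=4\delta. \tag{5}$$
Among the $s+1$ numbers $0,2,\dots,2s$ there are $i<j$ with $q_i=q_j$. Call this state $q$.

Start the learner in state $q$ at time $R$. Let $O$ be the event that it outputs an index for $P_{E_{i+1}}$ by time $BR$.

**Claim 1.** $\Pr_{\mu_j}(O)\ge\frac12\exp(-2kAB)$.

*Proof of Claim 1.* Consider the following finite distribution for $E_{i+1}$:
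$$\nu=\Bigl(1-\frac1{2R}\Bigr)\mu_i+\frac1{2R}\mathbf 1_{a_{i+1}}.$$
By (5), $\Pr_\nu(C_i)\ge(1-\frac1{2R})^R\cdot4\delta\ge2\delta$. By (4),
$$K\,\mathrm{wait}(\nu)\le K\bigl(2\,\mathrm{wait}(\mu_i)+2R\bigr)<BR.$$
So under $\nu$ the conjecture at time $BR$ is wrong with probability at most $\delta$. Given $C_i$, it is therefore correct with probability at least $1/2$.

On $C_i$ the conjecture at time $R$ is not $P_{E_{i+1}}$, so correctness at time $BR$ requires a new output. The behavior after time $R$ depends on the past only through the state $q$. Hence $\Pr_\nu(O)\ge1/2$.

Now $\mu_j(x)\ge(1-kr)\nu(x)$ for every $x$. On the support of $\mu$ this holds because $\nu(x)\le\mu(x)$. At $a_1,\dots,a_{i+1}$ it holds because $\mu_j(x)=r\ge\nu(x)$. Elsewhere $\nu$ vanishes. Since $O$ involves fewer than $BR$ data,
$$\Pr\nolimits_{\mu_j}(O)\ge\tfrac12(1-kr)^{BR}\ge\tfrac12\exp(-2krBR)=\tfrac12\exp(-2kAB).$$
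□ (Claim 1)

Take $P_{E_j}$ as the target, with distribution $\mu_j$. By (5) and Claim 1, with probability at least $c$, the event $N$ holds, the learner conjectures $P_{E_j}$ at time $R$, and it then outputs an index for $P_{E_{i+1}}$ by time $BR$. Since $i+1<j$, it thereby overregularizes $v_j$, which is not in $E$.

Every overregularization relative to $P_E$ is also one relative to $P_{E_j}$. Thus $Z^{E_j}_{BR}\ge Z^E_{t_0}$ always, and the difference is at least $1$ on the event just described. By (3),
$$\mathbb E_{\mu_j}Z^{E_j}_{BR}\ \ge\ \mathbb E_{\mu_j}Z^E_{t_0}+c\ \ge\ \mathbb E_\mu Z^E_{t_0}-ukrt_0+c\ \ge\ \mathbb E_\mu Z^E_{t_0}+\frac c2.$$
So $(E_j,\mu_j,BR)$ is the required triple. □

The two hypotheses of Theorem 4.4 are compatible, and neither can be omitted.

**Theorem 4.5.** *Each of the following is achieved by some computable learner that learns $\mathcal P$ from random text.*

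*(i) It is prompt and never overregularizes.*

*(ii) It is prompt and has bottleneck $1$.*

*(iii) For a given $\varepsilon>0$, it has two states, and on every random text the probability that it overregularizes any verb is at most $\varepsilon$.*

**Proof.** Throughout, use one canonical index for each $P_E$.

(i) Store all exceptions heard so far and conjecture the corresponding language. The error probability at time $t\geq 1$ is at most $\sum_{v\in E}(1-\mu(\langle v,1\rangle))^t\le\mathrm{wait}(\mu)/t$.

(ii) Collect the exceptions heard during $[2^n,2^{n+1})$. At the end of this period, output the corresponding index and erase the memory. This output is wrong with probability at most $\mathrm{wait}(\mu)/2^n$, so the Borel–Cantelli lemma gives convergence. At any time $t\ge2$ the last completed period is longer than $t/4$. The error probability is thus at most $4\,\mathrm{wait}(\mu)/t$.

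(iii) Let $g(D,j)$ be the index of $P_E$ for $E=\{v:\langle v,1\rangle\in D\}$. This $g$ has the properties in Lemma 2.3, so we may use it in the proof of Theorem 3.2. If no test is misleading, the conjectured exception sets are those of the samples, and they only grow. □

## 5. Some known results and open problems

Table 1 places our results beside the earlier ones. In the rows with a constant number of states, the non-U-shaped learner may use a larger constant.

**Table 1.** Necessity of U-shapes.

| Memory | Data | Are U-shapes necessary? | Source |
|---|---|---|---|
| Full | all texts | never | [5] |
| Finitely many memory changes | all texts | never | [12,13,22] |
| Constant number of states | all texts | for some class | [12] |
| Constant number of states | random | never | Theorem 3.1 |
| Constant number of states, counter | random | exactly if $m(\mathcal L)=\infty$ | Theorem 3.5 |
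| Slowly growing number of states, counter | random | never | Remark 3.8 |

We leave three problems open.

First, Theorem 3.5 holds verbatim for computable learners whenever $m(\mathcal L)$ is infinite or is attained by a computable Gold learner. In the remaining case, our lower bound uses $m(\mathcal L)$, while our upper bound uses the best computable mind change bound. What is the exact answer there?

Second, we do not know whether two states suffice in Theorem 3.2 for all stationary texts.

Third, the distribution in Theorem 4.4 depends on the learner. It would be valuable to prove a corresponding result for a fixed frequency law, such as Zipf's, for learners whose bottleneck times are frequent.
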